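\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\Large \bf Pairwise Variations with Normalized Tolerances:}

\vspace{10pt}

{\Large \bf Convergence Rates That Depend Only}

\vspace{10pt}

{\Large \bf on the Normal Fan of the Feasible Set}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The known linear rates of conditional gradient methods on a polytope depend on
its pyramidal width or a similar length. They degenerate when one edge becomes
short, even on a rectangle. We remove this dependence. We give a method of
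pairwise variations that accesses the polytope only through linear minimization
and matches the complexity bounds of the projected gradient method, up to
logarithmic terms and a factor determined by the normal fan. This factor is
polynomial in the dimension for all flow, transportation and submodular base
polytopes and all totally unimodular systems, whatever their right-hand sides.
We also prove a converse: for every polytope, the constants of the fan
determine, up to a polynomial, the progress that one pairwise step can guarantee.

{\bf Key words:} Conditional gradient method; pairwise variations; linear
convergence; normal fan; pyramidal width; submodular functions.
\end{abstract}

\section{Introduction} \label{s1}

Let $D\subset\mathbb{R}^{m}$ be a polytope with vertex set $V$ and diameter
$B>0$. We study the problem
\begin{equation} \label{eq:prob}
 f^{*}=\min_{x\in D} f(x),
\end{equation}
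where the gradient $f'$ is Lipschitz continuous on $D$ with constant $L>0$.
All norms are Euclidean. The set $D$ is given by an {\em oracle} which, for a
vector $c$, returns a vertex minimizing $\langle c,\cdot\rangle$ on $D$.

The conditional gradient method \cite{FW56} moves the iterate $x$ toward the
vertex returned for $c=f'(x)$. Its pairwise version, which goes back at least
to \cite{MDM74}, stores $x$ as a convex combination of vertices and shifts
weight from the worst stored vertex to the returned one. Konnov \cite{Kon17}
observed that the pair need not be extremal. His method of pairwise variations
accepts any vertices $z$ and $v$ such that
$\langle f'(x),z-v\rangle\geq\delta$ and the weight of $z$ is at least
$\varepsilon$. It lowers both tolerances when no such pair is left. For convex
$f$ and accuracy $\alpha$, he gives a complexity estimate of order $1/\alpha$,
with a constant that grows with the number of vertices.

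If $f$ is $\mu$-strongly convex, several relatives of these methods converge
linearly \cite{GH16,LJ15,BS17}. The typical estimate is
$$
 O\bigl((L/\mu)(B/\Phi)^{2}\log(1/\alpha)\bigr)
$$
iterations, where $\Phi$ is the pyramidal width of $D$ \cite{LJ15}, which
equals its facial distance \cite{PR19}. Other estimates use the smallest
positive slack of a constraint at a vertex; for refinements see
\cite{GM16,WPP24,Gar26}. These lengths are well behaved on many $0/1$
polytopes, but they are sensitive to the right-hand side of the constraints.
In particular, $\Phi$ is at most the length of the shortest edge. For flows with
general capacities, transportation plans with general marginals, or bases of a
submodular function, $B/\Phi$ can be exponential in the size of the data.
The slowdown is real, as a rectangle shows (Section \ref{s6}). The projected
gradient method does not suffer from it, but needs a stronger oracle.

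We show that linear minimization and pairwise steps suffice to avoid this
dependence. We keep the two-level scheme of \cite{Kon17} and use its freedom in
choosing the pair, but measure both tolerances relative to $\|v-z\|$. Thus
$\delta$ bounds a slope and $\varepsilon$ bounds a displacement. The resulting
method needs
$$
 O\bigl((L/\mu)\,C\log(1/\alpha)\bigr), \qquad C=H^{2}R(R+m+1),
$$
pairwise steps, where $H$ and $R$ depend only on the normal fan of $D$. It does
not have to know $H$, $R$ or $\mu$. A step takes at most $3R^{2}+1$ oracle
calls, and only one for flows and base polytopes if their structure is used.
Both constants are at most $B/\Phi$. They are also at most $m/\omega$, where
$\omega$ is the sine of the smallest angle at which an edge leaves a facet.
Hence $C=O(m^{4})$ for every flow or transportation polytope and $C=O(m^{6})$
for every base polytope. As far as we know, no linear rate that is uniform over
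one of these classes was available for a conditional gradient type method.

Bounds independent of the right-hand side are classical in linear programming
\cite{Tar86}; see \cite{DH16,EV17} for geometric versions and \cite{FKV23} for
least squares problems over a box. Cutting plane methods reach logarithmic
dependence on the accuracy without any polytope constant
\cite{GLS88,Log26}, and we do not improve their oracle bounds. Our question is
what descent along differences of vertices can achieve in a fixed metric.
For submodular minimization, the published bounds for the conditional gradient
and Fujishige--Wolfe methods are pseudo-polynomial \cite{CJK14}. Polynomial
bounds were obtained in \cite{DVZ21} by rescaling the space or by adding a
combinatorial outer loop.

Several ingredients come from earlier work. Penalizing the distance from the
current vertex is the idea of geometric scaling \cite{SW02}. Squared distance
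penalties were used in conditional gradient methods in \cite{Gar16,GW21}, and
\cite{Gar16} attaches such a penalty to an individual atom. These penalties are
linear when the atoms lie on a sphere, but in general need a stronger oracle.
Normalized slopes appear in \cite{RZ23}, where they are estimated by $\Phi/B$.
The new device here is a linear substitute for the distance from a vertex,
learned from the answers of the oracle by the perceptron rule \cite{Nov62}.

Section \ref{s2} defines and estimates the constants of the fan. The method is
given in Section \ref{s3} and its complexity in Section \ref{s4}. Section
\ref{s5} treats implementation and submodular minimization. Section \ref{s6}
contains the rectangle example and the converse theorem.

\section{Preliminary properties}\label{s2}

A {\em representation} of $x\in D$ is an equality $x=\sum_{z\in S}u_{z}z$,
where $S\subseteq V$ and the weights $u_{z}$ are positive and sum to one. The
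set $S$ is its {\em support}. The cones
$$
 N(x)=\{c\in\mathbb{R}^{m} \mid \langle c,y-x\rangle\geq0 \ \ \forall y\in D\},
 \qquad x\in D,
$$
form the (inner) normal fan of $D$. A point $x$ is stationary for
(\ref{eq:prob}) exactly when the residual
$$
 \rho(x)=\dist(f'(x),N(x))
$$
vanishes. We begin with standard facts; for (a) see also
\cite[Lemma 2.2]{Kon17}.

\begin{lemma} \label{lm:basic}
Let $x$ have a representation with support $S$, and let $c\in\mathbb{R}^{m}$.

(a) $N(x)=\bigcap_{z\in S}N(z)$.

(b) $\langle c,x-y\rangle\leq\dist(c,N(x))\,\|x-y\|$ for all $y\in D$.

(c) There is a vector $d$ such that $\|d\|=\dist(c,N(x))$,
$\langle c,d\rangle=\|d\|^{2}$, and $x-td\in D$ for all small $t>0$.
\end{lemma}
{\bf Proof.} A positively weighted average of the values $\langle c,z\rangle$
equals the minimum over $D$ only if each of them does, and conversely. This is
(a). Let $\bar c$ be the projection of $c$ onto $N(x)$ and set $d=c-\bar c$.
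Then (b) follows from $\langle\bar c,x-y\rangle\leq0$. Moreover,
$\langle\bar c,d\rangle=0$, and $-d$ lies in the cone dual to $N(x)$. Since $D$
is a polytope, this is the cone of feasible directions at $x$, which gives (c).
\QED

Let $H$ be the smallest number such that
\begin{equation} \label{eq:H}
 \dist\Bigl(c,\bigcap_{z\in S}N(z)\Bigr)\leq H\max_{z\in S}\dist(c,N(z))
\end{equation}
for all $c\in\mathbb{R}^{m}$ and all nonempty $S\subseteq V$. This is a
constant of linear regularity in the sense of \cite{BB96}, and it is finite by
Hoffman's error bound \cite{Hof52}. Taking a singleton $S$ shows that $H\geq1$.

Call a vector $e$ an {\em anchor} of a vertex $z$ if
\begin{equation} \label{eq:anchor}
 \langle e,y-z\rangle\geq\|y-z\| \quad \forall y\in D.
\end{equation}
Equivalently, the unit ball centered at $e$ lies in $N(z)$. By the triangle
inequality, it suffices to check (\ref{eq:anchor}) at the vertices adjacent to
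$z$. Let $R$ be the smallest number such that every vertex has an anchor of
norm at most $R$. Then $1\leq R<\infty$, and $1/R$ is the width of the fan in
the sense of \cite{DH16}. We set
$$
 \Gamma=HR .
$$
All three constants are determined by the normal fan.

We first compare them with the pyramidal width $\Phi$. By
\cite{LJ15,PR19}, $\Phi$ is the minimum of $\dist(F,\conv(V\setminus F))$ over
the nonempty proper faces $F$ of $D$, and
\begin{equation} \label{eq:pw}
 \Phi\,\langle c,x-y\rangle\leq\|x-y\|\max_{z\in S,\,v\in V}\langle c,z-v\rangle
\end{equation}
for all $c$, all $y\in D$, and all $x$ having a representation with support $S$.

\begin{proposition} \label{pro:pw}
$\max\{H,R\}\leq B/\Phi$.
\end{proposition}
{\bf Proof.} For a vertex $z$, separation from $\conv(V\setminus\{z\})$ gives a
unit vector $a$ with $\langle a,v-z\rangle\geq\Phi$ for all other vertices $v$.
Hence $(B/\Phi)a$ is an anchor of $z$.

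Next, fix $S$ and $c$, set $\eta=\max_{z\in S}\dist(c,N(z))$, and let $x$ be
the barycenter of $S$. By Lemma \ref{lm:basic}(b), the maximum in (\ref{eq:pw})
is at most $\eta B$. Substituting $y=x-td$ from Lemma \ref{lm:basic}(c) gives
$\Phi\|d\|\leq\eta B$, so (\ref{eq:H}) holds with the constant $B/\Phi$. \QED

The next estimate involves no lengths. Write
$$
 D=\{x\in A \mid \langle q^{i},x\rangle\leq\beta_{i},\ i\in I\},
 \qquad \|q^{i}\|=1,
$$
where $A$ is an affine subspace and $I$ is finite. Let $\omega\in(0,1]$ satisfy
\begin{equation} \label{eq:omega}
 \langle q^{i},z-v\rangle\geq\omega\|z-v\|
\end{equation}
whenever $[z,v]$ is an edge of $D$ and constraint $i$ is active at $z$ but not
at $v$. The proof below uses the principle that a constraint with a large
multiplier stays active when the cost is perturbed; cf.\ \cite{Tar86,EV17}.

\begin{proposition} \label{pro:angle}
We have $\max\{H,R\}\leq\sigma/\omega$, where $\sigma=m$ in general and
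$\sigma=\sqrt m$ if each $q^{i}$ is a coordinate vector or its negative.
\end{proposition}
{\bf Proof.} In both cases $\|\sum_{i\in J}t_{i}q^{i}\|\leq\sigma$ if the
vectors $q^{i}$, $i\in J$, are linearly independent and $t_{i}\in[0,1]$.

Given a vertex $z$, let $J$ index a maximal independent set of the vectors
$q^{i}$ active at $z$. Then $z$ is the only point of $A$ where all constraints
from $J$ are active. So for a vertex $v$ adjacent to $z$, the numbers
$\langle q^{i},z-v\rangle$, $i\in J$, are nonnegative, and at least one of them
satisfies (\ref{eq:omega}). Therefore
\begin{equation} \label{eq:explicit}
 e=-\omega^{-1}\sum_{i\in J}q^{i}
\end{equation}
is an anchor of $z$, and $R\leq\sigma/\omega$.

Now fix $S$ and $c$, and set $\eta=\max_{z\in S}\dist(c,N(z))$. Let the vertex
$\bar v$ minimize $\langle c,\cdot\rangle$ on $D$. By duality and
Carath\'eodory's theorem, there are independent vectors $q^{i}$, $i\in J$,
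active at $\bar v$, and multipliers $\pi_{i}\geq0$ such that
$c+\sum_{i\in J}\pi_{i}q^{i}$ is orthogonal to $A-A$. We claim that
\begin{equation} \label{eq:claim}
 \pi_{i}\omega>\eta \ \Longrightarrow \
 \mbox{constraint $i$ is active at every $z\in S$}.
\end{equation}
Fix such an $i$ and $z\in S$, and let $F$ be the face on which constraint $i$
is active. Add a small positive multiple of an anchor of $z$ to the projection
of $c$ onto $N(z)$. This gives a cost $c'$ with the unique minimizer $z$ and
with $\|c'-c\|<\pi_{i}\omega$. Set $c^{0}=c+\pi_{i}q^{i}$ and $p=c'-c^{0}$.
The vertex $\bar v\in F$ is still optimal for $c^{0}$. For each edge $[v,v']$
with $v\in F$ and $v'\notin F$, (\ref{eq:omega}) gives
\begin{equation} \label{eq:leave}
 \langle p,v'-v\rangle=\langle c'-c,v'-v\rangle+\pi_{i}\langle q^{i},v-v'\rangle>0 .
\end{equation}
Let $M(t)$ be the optimal face for the cost $c^{0}+tp$. The set of
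$t\in[0,1]$ with $M(t)\cap F\neq\emptyset$ is closed and contains $0$. Let
$\bar t$ be its largest element, and let the vertex $v$ minimize
$\langle p,\cdot\rangle$ on the face $M(\bar t)\cap F$. An edge of $M(\bar t)$
at $v$ either lies in $F$ or satisfies (\ref{eq:leave}). Hence no such edge
decreases $\langle p,\cdot\rangle$, and $v$ minimizes this function on all of
$M(\bar t)$. As $V$ is finite, $v\in M(t)$ for $t$ slightly greater than
$\bar t$. It follows that $\bar t=1$. Since $M(1)=\{z\}$, this proves
(\ref{eq:claim}).

By (\ref{eq:claim}), the vector
$\bar c=c+\sum_{i\in J:\,\pi_{i}\omega\leq\eta}\pi_{i}q^{i}$ belongs to $N(z)$
for every $z\in S$. Also $\|\bar c-c\|\leq\sigma\eta/\omega$. Thus
$H\leq\sigma/\omega$. \QED

For a submodular function $\varphi$ on the subsets of $E=\{1,\ldots,m\}$ with
$\varphi(\emptyset)=0$, the base polytope is
$$
 \{x\in\mathbb{R}^{m}\mid x(X)\leq\varphi(X)\ \ \forall X\subset E,\ \
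 x(E)=\varphi(E)\}, \qquad x(X)=\sum_{i\in X}x_{i}.
$$
The standard facts about these polytopes used below can be found in
\cite{Fuj05,Sch03}.

\begin{corollary} \label{cor:classes}
The following bounds hold for arbitrary real right-hand sides and arbitrary
real submodular functions.

(a) If $D=\{x\mid Qx=b,\ a\leq x\leq a'\}$ with $Q$ totally unimodular, then
$H,R\leq m$. This includes all flow and transportation polytopes.

(b) If $D$ is a base polytope, then $H,R\leq\sqrt2\,m^{3/2}$.

(c) If $D$ is the intersection of two base polytopes, then $H,R\leq m^{2}$.

(d) If $D=\{x\mid Qx\leq b\}$, where $Q$ is an integer matrix with all minors
at most $\Lambda$ in absolute value, then $H,R\leq m^{2}\Lambda^{2}$.
\end{corollary}
{\bf Proof.} Suppose that the inequalities have integer rows of norm at most
$n_{1}$, and that each edge is parallel to an integer vector of norm at most
$n_{2}$. Then (\ref{eq:omega}) holds with $\omega=1/(n_{1}n_{2})$. In (a),
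Cramer's rule gives edge directions with entries $0,\pm1$, so $n_{1}=1$ and
$n_{2}=\sigma=\sqrt m$. In (b), each edge is parallel to a difference of two
coordinate vectors, so $n_{1}=\sqrt m$ and $n_{2}=\sqrt2$. In (c), the line
through an edge is defined by equations indexed by two chains of sets. Their
matrix is totally unimodular, so $n_{1}=n_{2}=\sqrt m$. In (d), Cramer's rule
gives $n_{1}=n_{2}=\sqrt m\Lambda$. Now apply Proposition \ref{pro:angle}. \QED

\section{Method and its convergence}\label{s3}

Given a vertex $z$ and a gradient $g$, we want a vertex $v$ that is optimal for
a cost close to $g$ and is reached from $z$ with slope at least $\delta$. A
call with cost $g$ need not give such a vertex, because its answer may differ
from $z$ along long edges on which $g$ is nearly constant. A call with cost
$g+\delta e$ does, if $e$ is a short anchor of $z$. The following procedure
works without knowing an anchor.

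\medskip \noindent
{\bf Procedure P$(z,g,\delta)$.} \\
{\em Initialization:} Set $e:=0$.\\
{\em Step A:} Call the oracle with the cost $g+\delta e$, and let $v$ be its answer.\\
{\em Step B:} If $\langle e,v-z\rangle\geq\|v-z\|$, return $(v,e)$. Otherwise set
$e:=e+(v-z)/\|v-z\|$ and go to Step A.
\medskip

The test in Step B is passed if $v=z$, so the update is well defined.

\begin{lemma} \label{lm:proc}
For $\delta>0$, the procedure stops after at most $3R^{2}+1$ oracle calls, and
its output satisfies
\begin{equation} \label{eq:proc}
 \langle g,z-v\rangle\geq\delta\|v-z\|, \qquad g+\delta e\in N(v),
 \qquad \|e\|\leq3R .
\end{equation}
\end{lemma}
{\bf Proof.} Let $e^{*}$ be an anchor of $z$ with $\|e^{*}\|\leq R$. Each
update adds to $e$ a unit vector $d$ with $\langle e,d\rangle<1$ and
$\langle e^{*},d\rangle\geq1$. After $j$ updates we therefore have
$\|e\|^{2}\leq3j$ and $j\leq\langle e^{*},e\rangle\leq R\sqrt{3j}$. Hence
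$j\leq3R^{2}$ and $\|e\|\leq3R$. The inclusion $g+\delta e\in N(v)$ is the
definition of the oracle. Together with the final test it gives
$\langle g,z-v\rangle\geq\delta\langle e,v-z\rangle\geq\delta\|v-z\|$. \QED

We now describe the method of normalized pairwise variations (NPV for short).
Each stage consists of {\em sweeps}. During a sweep, the weight of each vertex
is split into an old part $u_{z}$ and a new part $u'_{z}$, so that
$x^{k}=\sum_{z}(u_{z}+u'_{z})z$. The sweep ends when all old weight has been moved.

\medskip \noindent
{\bf Method (NPV).} \\
{\em Initialization:} Take a point $w^{0}\in D$ with a representation and a
number $\delta_{0}>0$. Define $\delta_{l}=2^{-l}\delta_{0}$ and
$\varepsilon_{l}=\delta_{l}/L$. Set $x^{0}:=w^{0}$, $k:=0$, $l:=1$, $r:=1$.\\
{\em Step 0:} Reduce the current representation of $x^{k}$ to one with at most
$s=m+1$ vertices, and denote its weights by $u$. Set $u':=0$ and $t:=0$.\\
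{\em Step 1:} Take any $z$ with $u_{z}>0$. Obtain $(v,e)$ from
P$(z,f'(x^{k}),\delta_{l})$, and set $r:=\max\{r,\|e\|\}$.\\
{\em Step 2:} Let $\lambda$ be the largest number in $[0,u_{z}]$ with
$\lambda\|v-z\|\leq\varepsilon_{l}$. Set
$$
 x^{k+1}:=x^{k}+\lambda(v-z), \quad u_{z}:=u_{z}-\lambda, \quad
 u'_{v}:=u'_{v}+\lambda, \quad t_{k}:=\lambda\|v-z\|/\varepsilon_{l},
$$
then $t:=t+t_{k}$ and $k:=k+1$. If $u\neq0$, go to Step 1.\\
{\em Step 3:} If $t\leq r$, set $w^{l}:=x^{k}$, $r_{l}:=r$ and $l:=l+1$
{\em (Restart)}. In either case go to Step 0.
\medskip

An iteration is one execution of Steps 1 and 2. It uses one gradient and makes
one pairwise step, which is trivial if $v=z$. All iterates are feasible. With
$r_{0}=1$, Lemma \ref{lm:proc} gives $1\leq r_{l-1}\leq r_{l}\leq3R$.

At stage $l$ we have $\|x^{k+1}-x^{k}\|=t_{k}\varepsilon_{l}$ with
$0\leq t_{k}\leq1$, and (\ref{eq:proc}) gives
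$\langle f'(x^{k}),x^{k+1}-x^{k}\rangle\leq-\delta_{l}t_{k}\varepsilon_{l}$.
Lipschitz continuity of the gradient now yields
\begin{eqnarray}
 && f(x^{k+1})\leq f(x^{k})-\delta_{l}t_{k}\varepsilon_{l}
 +\frac L2\,t_{k}^{2}\varepsilon_{l}^{2}
 \leq f(x^{k})-\frac{\delta_{l}^{2}}{2L}\,t_{k}, \label{eq:descent}\\
 && \|f'(x^{k+1})-f'(x^{k})\|\leq\delta_{l}t_{k}. \label{eq:drift}
\end{eqnarray}
Let $n_{l}$ be the number of iterations at stage $l$, and let $T_{l}$ be the
sum of $t_{k}$ over these iterations.

\begin{proposition} \label{pro:stage}
Each stage $l\geq1$ is finite, and
\begin{eqnarray}
 && T_{l}\leq2L\bigl(f(w^{l-1})-f(w^{l})\bigr)/\delta_{l}^{2}, \label{eq:T}\\
 && n_{l}\leq s+(1+s/r_{l-1})T_{l}, \label{eq:n}\\
 && \rho(w^{l})\leq2Hr_{l}\delta_{l}\leq6\Gamma\delta_{l}. \label{eq:rho}
\end{eqnarray}
\end{proposition}
{\bf Proof.} Since $f$ is bounded below on $D$, (\ref{eq:descent}) shows that
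$T_{l}<\infty$. Each iteration either exhausts an old weight or has $t_{k}=1$.
A sweep is therefore finite and has at most $s+t$ iterations, where $t$ is the
final value of its counter. A sweep that does not end the stage has
$t>r\geq r_{l-1}$. So the stage has at most $1+T_{l}/r_{l-1}$ sweeps. This
proves finiteness and (\ref{eq:n}). Summing (\ref{eq:descent}) gives
(\ref{eq:T}).

At the end of the last sweep, $w^{l}=\sum_{v}u'_{v}v$. If $u'_{v}>0$, then $v$
was returned by the procedure at some iteration $k$ of this sweep. Hence
$\dist(f'(x^{k}),N(v))\leq r_{l}\delta_{l}$. By (\ref{eq:drift}) and the
restart test,
$\|f'(w^{l})-f'(x^{k})\|\leq t\delta_{l}\leq r_{l}\delta_{l}$. Thus
$$
 \dist(f'(w^{l}),N(v))\leq2r_{l}\delta_{l} \quad \mbox{whenever } u'_{v}>0 .
$$
Lemma \ref{lm:basic}(a) and (\ref{eq:H}) give (\ref{eq:rho}). \QED

\begin{theorem} \label{thm:conv}
The values $f(x^{k})$ generated by (NPV) do not increase, $\rho(w^{l})\to0$,
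and every limit point of $\{w^{l}\}$ is stationary. If $f$ is convex, then
$f(x^{k})\to f^{*}$.
\end{theorem}
{\bf Proof.} The first two assertions follow from (\ref{eq:descent}) and
(\ref{eq:rho}). By Lemma \ref{lm:basic}(b),
$\langle f'(w^{l}),w^{l}-y\rangle\leq B\rho(w^{l})$ for all $y\in D$. Passing
to the limit gives stationarity. For convex $f$, the same inequality gives
$f(w^{l})-f^{*}\leq B\rho(w^{l})$. \QED

\section{Complexity estimates}\label{s4}

Take a positive number $\Delta\geq f(w^{0})-f^{*}$ and set
$\delta_{0}=\sqrt{L\Delta}$. For convex $f$, one oracle call provides the upper
bound $\max_{y\in D}\langle f'(w^{0}),w^{0}-y\rangle$, which vanishes only if
$w^{0}$ is optimal.

For the linear rate we assume that, for some $\mu\in(0,L]$,
\begin{equation} \label{eq:PL}
 \rho(x)^{2}\geq2\mu\bigl(f(x)-f^{*}\bigr) \quad \forall x\in D.
\end{equation}
This holds if $f$ is $\mu$-strongly convex, because then Lemma
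\ref{lm:basic}(b) gives
$$
 f(y)\geq f(x)-\rho(x)\|y-x\|+\frac\mu2\|y-x\|^{2}\geq f(x)-\frac{\rho(x)^{2}}{2\mu}.
$$
Let $D^{*}$ be the solution set. For any convex $f$, the same lemma gives
\begin{equation} \label{eq:cvx}
 f(x)-f^{*}\leq\rho(x)\dist(x,D^{*}).
\end{equation}
So (\ref{eq:PL}) also holds for convex functions with the quadratic growth
$f(x)-f^{*}\geq2\mu\dist(x,D^{*})^{2}$. We can now state the main result.

\begin{theorem} \label{thm:main}
Let (NPV) be run with $\delta_{0}=\sqrt{L\Delta}$, let $\alpha>0$, and set
$$
 C=H^{2}R(R+m+1).
$$

(i) If (\ref{eq:PL}) holds, then for all $l\geq1$
$$
 n_{l}\leq144\,\frac L\mu\,C, \qquad
 f(w^{l})-f^{*}\leq18\,\frac L\mu\,\Gamma^{2}\Delta\,4^{-l}.
$$
In particular, if $\alpha\leq\Delta$, then $f(x^{k})-f^{*}\leq\alpha$ for all
$$
 k\geq144\,\frac L\mu\,C
 \left\lceil\log_{4}\frac{18L\Gamma^{2}\Delta}{\mu\alpha}\right\rceil .
$$

(ii) Let $f$ be convex, let $d_{0}$ be the maximum of $\dist(x,D^{*})$ over the
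points $x\in D$ with $f(x)\leq f(w^{0})$, and let $l$ be the least positive
integer with $6\Gamma d_{0}\delta_{l}\leq\alpha$. Then
$f(x^{k})-f^{*}\leq\alpha$ for all
$$
 k\geq576\,CLd_{0}^{2}/\alpha+(m+1)(l+12).
$$

(iii) For general $f$, let $l$ be the least positive integer with
$6\Gamma\delta_{l}\leq\alpha$. Then a restart point $w$ with
$\rho(w)\leq\alpha$ is reached within
$$
 288\,CL\Delta/\alpha^{2}+(m+1)(l+12)
$$
iterations.

Each iteration makes at most $3R^{2}+1$ oracle calls.
\end{theorem}
{\bf Proof.} The last assertion is Lemma \ref{lm:proc}. By (\ref{eq:T}) and
(\ref{eq:n}), we always have $T_{1}\leq8$ and $n_{1}\leq9s+8$. Since $s\geq2$,
\begin{equation} \label{eq:sum}
 \sum_{j=1}^{l}n_{j}\leq s(l+12)+\sum_{j=2}^{l}(1+s/r_{j-1})T_{j}.
\end{equation}
For $j\geq2$, (\ref{eq:rho}) reads
\begin{equation} \label{eq:prev}
 \rho(w^{j-1})\leq4Hr_{j-1}\delta_{j}.
\end{equation}

(i) The bound on $f(w^{l})-f^{*}$ follows from (\ref{eq:rho}), (\ref{eq:PL})
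and $\delta_{l}^{2}=4^{-l}L\Delta$. For $j\geq2$, relations (\ref{eq:T}),
(\ref{eq:PL}) and (\ref{eq:prev}) give
\begin{equation} \label{eq:Tlin}
 T_{j}\leq16(L/\mu)H^{2}r_{j-1}^{2}\leq144(L/\mu)\Gamma^{2}.
\end{equation}
The first of these inequalities and (\ref{eq:n}) give
$$
 n_{j}\leq s+16\frac L\mu H^{2}r_{j-1}(r_{j-1}+s)
 \leq s+48\frac L\mu H^{2}R(3R+s)\leq144\frac L\mu C .
$$
The last bound also exceeds $9s+8$, so it holds for $j=1$. The assertion about
$x^{k}$ follows because the values $f(x^{k})$ do not increase.

(ii) By (\ref{eq:cvx}) and (\ref{eq:rho}), $f(w^{l})-f^{*}\leq\alpha$. For
$j\geq2$, relations (\ref{eq:T}), (\ref{eq:cvx}) and (\ref{eq:prev}) give
$T_{j}\leq8LHr_{j-1}d_{0}/\delta_{j}$. Hence
$$
 (1+s/r_{j-1})T_{j}\leq24LH(R+s)d_{0}/\delta_{j}.
$$
If $l\geq2$, then minimality of $l$ implies
$\sum_{j=2}^{l}1/\delta_{j}\leq2/\delta_{l}\leq24\Gamma d_{0}/\alpha$. It
remains to apply (\ref{eq:sum}).

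(iii) Let $l'$ be the least positive integer with
$2Hr_{l'}\delta_{l'}\leq\alpha$. Then $l'\leq l$ and $\rho(w^{l'})\leq\alpha$.
For $2\leq j\leq l'$ we have $4Hr_{j-1}\delta_{j}>\alpha$, so (\ref{eq:T}) gives
\begin{eqnarray*}
 (1+s/r_{j-1})T_{j}
 &\leq& 32LH^{2}r_{j-1}(r_{j-1}+s)\bigl(f(w^{j-1})-f(w^{j})\bigr)/\alpha^{2}\\
 &\leq& 288\,CL\bigl(f(w^{j-1})-f(w^{j})\bigr)/\alpha^{2}.
\end{eqnarray*}
Sum over $j$ and apply (\ref{eq:sum}) with $l'$ in place of $l$. \QED

In (ii) and (iii), the number $l$ is logarithmic in $1/\alpha$. So the leading
terms are those of the projected gradient method multiplied by $C$.
Proposition \ref{pro:angle} gives $C\leq3(m/\omega)^{4}$. For the four classes
of Corollary \ref{cor:classes}, $C$ is $O(m^{4})$, $O(m^{6})$, $O(m^{8})$ and
$O(m^{8}\Lambda^{8})$, respectively. If $f$ is strongly convex, the right-hand
sides then affect the bound in (i) only through the logarithm of the initial
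error estimate $\Delta$.

\section{Implementation issues}\label{s5}

Suppose that, for each vertex $z$, we can compute an anchor $e$ of norm at most
$\bar R$. If the procedure is initialized with this $e$, it stops after one
call and (\ref{eq:proc}) holds with $\|e\|\leq\bar R$. All results of Sections
\ref{s3} and \ref{s4} then hold with $\bar R$ in place of $R$ and with
{\em one oracle call per iteration}. Formula (\ref{eq:explicit}) gives anchors
when the constraints and $\omega$ are known. Two cases are simpler.

In case (a) of Corollary \ref{cor:classes}, set $e_{i}=\sqrt m$ if
$z_{i}=a_{i}$, set $e_{i}=-\sqrt m$ if $z_{i}=a'_{i}>a_{i}$, and set $e_{i}=0$
otherwise. Each edge at $z$ has a direction with entries $0,\pm1$ and moves some
coordinate off its bound. So $e$ is an anchor and we may take $\bar R=m$. For
flows, an iteration solves one minimum cost flow problem on the original network.

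For a base polytope, the oracle is the greedy algorithm. It returns a vertex
$z$ together with an ordering of $E$ whose initial segments $X_{j}$ satisfy
$z(X_{j})=\varphi(X_{j})$. Let $e_{i}$ be $\sqrt2$ times the position of $i$ in
this ordering. For $y\in D$, the numbers $\gamma_{j}=z(X_{j})-y(X_{j})$ are
nonnegative, and $y-z=\sum_{j<m}\gamma_{j}(\chi_{j+1}-\chi_{j})$, where
$\chi_{j}$ is the coordinate vector of the $j$-th element. Hence
$$
 \|y-z\|\leq\sqrt2\sum_{j<m}\gamma_{j}=\langle e,y-z\rangle ,
$$
and we may take $\bar R=\sqrt2\,m^{3/2}$.

The reduction in Step 0 is the usual Carath\'eodory elimination, as in
\cite{BS17}. It solves one linear system for each surplus vertex, and it may be
omitted. Indeed, Proposition \ref{pro:stage} holds with $s$ equal to any bound
on the support sizes at the beginning of the sweeps. The total number of
positive old and new weights can grow only at an iteration with $t_{k}=1$, and
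then by one. Assume (\ref{eq:PL}) and let $w^{0}$ be a vertex. Since
$T_{1}\leq8$ and (\ref{eq:Tlin}) does not involve $s$, during the first $l$
stages we may take
$$
 s=1+144(L/\mu)\Gamma^{2}l .
$$
This version solves no linear systems. Its number of iterations is quadratic
in $l$ and has no explicit dependence on $m$.

The constant $L$ can be replaced by a running estimate $\hat L$. Use
$\varepsilon_{l}=\delta_{l}/\hat L$ in Step 2, and accept the step only if
(\ref{eq:drift}) holds and $f$ decreases by at least
$\delta_{l}^{2}t_{k}/(2\hat L)$. Otherwise double $\hat L$ and repeat Step 2
with the same pair. Both tests are passed once $\hat L\geq L$. Proposition
\ref{pro:stage} uses $L$ only through these two inequalities. It therefore
remains true with $L$ replaced by the larger of $2L$ and the initial estimate.

As an application, the method minimizes submodular functions with polynomially
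many greedy calls, without rescaling or contraction.

\begin{corollary} \label{cor:sfm}
Let $\varphi$ be an integer-valued submodular function on the subsets of $E$,
with $m\geq2$, $\varphi(\emptyset)=0$ and $|\varphi|\leq M$, where $M\geq1$.
Apply (NPV) with the above anchors to $f(x)=\|x\|^{2}/2$ on the base polytope,
starting from a vertex and with $\Delta=2mM^{2}$. After $O(m^{6}\log(mM))$
greedy calls it reaches a point $w$ such that one of the sets
$\{i\mid w_{i}<\xi\}$, $\xi\in\mathbb{R}$, minimizes $\varphi$.
\end{corollary}
{\bf Proof.} If the polytope is a single point, then $\varphi$ is additive and
$\xi=0$ works. Otherwise Theorem \ref{thm:main}(i) applies with $L=\mu=1$,
because the entries of a vertex are at most $2M$ in absolute value. Each stage
makes $O(m^{6})$ calls. By (\ref{eq:rho}), after $O(\log(mM))$ stages we have a
point $w$ and a vector $c\in N(w)$ with $\|c-w\|\leq\alpha=1/(4m^{2})$.

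We round as in \cite{CJK14}. Choose $\xi\in[0,3m\alpha]$ with
$|w_{i}-\xi|>\alpha$ for all $i$. Then
$X=\{i\mid w_{i}<\xi\}=\{i\mid c_{i}<\xi\}$. A base minimizing
$\langle c,\cdot\rangle$ is tight on all lower level sets of $c$. So, for
every $Y\subseteq E$,
$$
 \varphi(X)=w(X)\leq\sum_{i\in E}\min\{w_{i},0\}+m\xi
 \leq w(Y)+\frac34\leq\varphi(Y)+\frac34 .
$$
By integrality, $X$ is a minimizer. \QED

Specialized algorithms for this problem are much faster; see \cite{DVZ21} and
its references. The corollary shows that a general descent method in the fixed
Euclidean metric can already replace the factor $M^{2}$ of \cite{CJK14} by $\log M$.

\section{Lower bounds}\label{s6}

We first show that the usual choice of the pair has no rate determined by the
fan. This choice takes $z$ maximizing $\langle f'(x),\cdot\rangle$ on the
support and $v$ minimizing it on $V$. For $\tau\in(0,1)$, let
$$
 D=[-1,1]\times[-\tau,\tau], \qquad f(x)=\|x\|^{2}/2, \qquad
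 x^{0}=(\tau^{2},\tau).
$$
The point $x^{0}$ has weights $(1\pm\tau^{2})/2$ at the vertices $(\pm1,\tau)$.

\begin{proposition} \label{pro:rect}
With the usual choice of the pair and exact line search,
$f(x^{k})=q^{2k}f(x^{0})$, where $q=(1-\tau^{2})/(1+\tau^{2})$.
\end{proposition}
{\bf Proof.} We show by induction that $x^{k}=q^{k}((-1)^{k}\tau^{2},\tau)$. At
this point $z=((-1)^{k},\tau)$ is the unique maximizer of
$\langle f'(x^{k}),\cdot\rangle$ on $D$, and $v=-z$ is the unique minimizer.
Minimization along $v-z$ gives the step
$\lambda_{k}=q^{k}\tau^{2}/(1+\tau^{2})$ and the stated point $x^{k+1}$. The
sums of $\lambda_{k}$ over even and odd $k$ are $(1+\tau^{2})/4$ and
$(1-\tau^{2})/4$. These are half the initial weights, so both upper vertices
stay in the support and no step is truncated. \QED

The usual method thus needs on the order of $\tau^{-2}$ iterations to halve the
error. On the same problems $H,R\leq\sqrt2$ by Proposition \ref{pro:angle}, so
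the rate of (NPV) is an absolute constant.

Finally, we show that the constants of the fan cannot be avoided by another
choice of the pair. Consider the functions $f(x)=\|x-p\|^{2}/2$ with
$p\in\mathbb{R}^{m}$, and define
$$
 \theta(D)=\inf\ \max_{z\in S,\ v\in V,\ 0\leq\lambda\leq u_{z}}
 \frac{f(x)-f(x+\lambda(v-z))}{f(x)-f^{*}} .
$$
The infimum is over all $p$, all non-optimal $x\in D$, and all representations
$x=\sum_{z\in S}u_{z}z$ with $|S|\leq m+1$. So $\theta(D)$ is the fraction of
the error that the best pairwise step is sure to remove.

\begin{theorem} \label{thm:converse}
For every polytope $D\subset\mathbb{R}^{m}$ with at least two vertices,
$$
 \frac1{6(m+1)\Gamma^{2}}\leq\theta(D)\leq\frac1{\max\{H,R\}^{2}}\leq\frac1\Gamma .
$$
\end{theorem}
{\bf Proof.} Write $g=f'(x)=x-p$ and $h=f(x)-f^{*}$.

For the first inequality, let $\delta=\sqrt{h/3}/\Gamma$. For each $z\in S$,
take an anchor $e_{z}$ of norm at most $R$ and a vertex $v_{z}$ optimal for the
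cost $g+\delta e_{z}$. Then
$G_{z}=\langle g,z-v_{z}\rangle\geq\delta\|v_{z}-z\|$. Set
$\tilde x=\sum_{z}u_{z}v_{z}$ and
$G=\sum_{z}u_{z}G_{z}=\langle g,x-\tilde x\rangle$. By (\ref{eq:H}),
$\dist(g,N(\tilde x))\leq\Gamma\delta$. If $G<\delta^{2}$, then
$\|\tilde x-x\|\leq G/\delta<\delta$, and so $\rho(\tilde x)\leq2\Gamma\delta$.
Convexity and (\ref{eq:PL}) with $\mu=1$ then give
$$
 h\leq G+f(\tilde x)-f^{*}<\delta^{2}+2\Gamma^{2}\delta^{2}\leq h,
$$
a contradiction. Hence $u_{z}G_{z}\geq\delta^{2}/(m+1)$ for some $z$. The step
$\lambda=\min\{u_{z},\delta/\|v_{z}-z\|\}$ from $z$ to $v_{z}$ decreases $f$ by
$$
 \lambda G_{z}-\frac{\lambda^{2}}2\|v_{z}-z\|^{2}\geq\frac{\lambda G_{z}}2
 \geq\frac{\delta^{2}}{2(m+1)}=\frac h{6(m+1)\Gamma^{2}} .
$$

For the second inequality, observe that no pairwise step decreases $f$ by more
than $\eta^{2}/2$ if
\begin{equation} \label{eq:flat}
 \langle g,z-v\rangle\leq\eta\|v-z\| \quad \forall z\in S,\ v\in V.
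\end{equation}
Condition (\ref{eq:flat}) is inherited by subsets of $S$. By Carath\'eodory's
theorem, we may therefore ignore the restriction $|S|\leq m+1$.

Let $0<H'<H$. Choose $S$ and $c$ violating (\ref{eq:H}) with $H'$ in place of
$H$. Let $x$ be the barycenter of $S$, take $d\neq0$ and a small $t>0$ as in
Lemma \ref{lm:basic}(c), and set $p=x-tc$. Then $g=tc$ and
$h\geq f(x)-f(x-td)=t^{2}\|d\|^{2}/2$. By Lemma \ref{lm:basic}(b),
(\ref{eq:flat}) holds with $\eta=t\|d\|/H'$. Hence $\theta(D)\leq1/H'^{2}$.

Now let $0<R'<R$, and let $p$ be a vertex whose shortest anchor has norm $R$.
Set $d_{v}=(v-p)/\|v-p\|$ for the other vertices $v$. Let
$a=\sum_{v}\gamma_{v}d_{v}$ be the convex combination of these vectors with the
least norm. Since $p$ is a vertex, $a\neq0$. Also
$\langle a,d_{v}\rangle\geq\|a\|^{2}$, so $a/\|a\|^{2}$ is an anchor of $p$ and
$\|a\|\leq1/R$. On the simplex of all weight vectors $u$, consider
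$$
 \psi(u)=R'\Bigl\|\sum_{v\in V}u_{v}v-p\Bigr\|-\sum_{v\in V}u_{v}\|v-p\| .
$$
If $u_{p}=0$ and the other $u_{v}$ are proportional to $\gamma_{v}/\|v-p\|$,
then $\psi(u)$ is a positive multiple of $R'\|a\|-1<0$. Let $\bar u$ minimize
$\psi$, let $S$ be its support, and set $x=\sum_{v}\bar u_{v}v$. The vertex $p$
has only one representation, and $\psi$ vanishes there. So $g=x-p\neq0$ and
$\psi$ is differentiable at $\bar u$. Shifting weight from $z\in S$ to $v$
cannot decrease $\psi$, which gives
$$
 \frac{R'}{\|g\|}\langle g,z-v\rangle\leq\|z-p\|-\|v-p\|\leq\|v-z\| .
$$
Thus (\ref{eq:flat}) holds with $\eta=\|g\|/R'$, while $h=\|g\|^{2}/2$. Hence
$\theta(D)\leq1/R'^{2}$. Letting $H'\to H$ and $R'\to R$ completes the proof.
\QED

Consequently, on any family of polytopes, one pairwise step is sure to remove
an inverse polynomial (in $m$) fraction of the error if and only if $\Gamma$ is
polynomially bounded. On every such family, (NPV) converges linearly with a
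polynomial constant using the oracle alone.

\section{Conclusions}

With normalized tolerances, pairwise variations converge at rates in which the
polytope constant depends only on the normal fan. This gives linear rates that
are uniform over all flow, transportation and base polytopes of a given
dimension. Up to a polynomial, the same constants describe the best guaranteed
progress of a pairwise step on any polytope.

Theorem \ref{thm:converse} concerns one step and is not a lower bound on oracle
complexity. We do not claim that the exponents in $C$ are optimal, and on
well-scaled polytopes such as the simplex the classical estimates are better.
The method has not been tested numerically.

\end{document}
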